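\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}
\newtheorem*{hyp}{Hypothesis}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}

\title{Raking-ratio empirical processes that learn from each other}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The raking-ratio method is often fed with margins estimated from another sample. We ask what happens when that sample is raked too, so that several samples of one population learn from each other along a directed network. If every directed cycle is a pair of samples with no other source, the raked empirical processes admit a Gaussian approximation that is uniform over the number and the order of the steps. In every other network, as soon as two partitions have non-commuting conditional expectations, a fixed periodic order turns the sampling error into an error of order one in $O(\log n)$ steps. In particular, two samples that rake on each other are stable, and cease to be so when one of them is also given the exact margins. For three or more strongly connected samples and a generic table with a binary margin, the order decides the result: $O(\log n)$ steps bring all the samples arbitrarily close to any prescribed margins. Drawing the arcs at random restores the $\sqrt n$ rate.\\

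\noindent\textit{Keywords:} raking-ratio process, auxiliary information, empirical processes, sample-based calibration, products of projections, agenda control.\\

\noindent\textit{MSC Classification:} 62G20, 62D05, 62H17, 60F17.
\end{abstract}

\section{Introduction}

\textbf{Description.} A ratio step takes a weighted sample and a finite partition, and rescales the weights so that the sets of the partition receive prescribed masses, called margins. Raking repeats this step over several partitions. The margins are seldom known exactly. They are commonly read from another survey, whose published figures are themselves raked estimates. Once the sources are raked, an error can pass from one sample to another and return to where it started.\medskip

\noindent\textbf{Literature.} The method goes back to Deming and Stephan~\cite{DS}. For compatible margins it converges to an information projection~\cite{Cs}. Albertus and Berthet~\cite{AB} obtained a strong approximation of the raked empirical process for exact margins and a fixed number $N$ of steps. Albertus~\cite{Al} extended it to margins learned from larger samples, each transmitted vector being a multinomial frequency. For two partitions, Liu, Mehta, Pal and Harchaoui~\cite{LMPH} bounded the risk with a remainder polynomial in $N$, and also treated misspecified margins. In survey methodology, variances under estimated control totals are studied in~\cite{DV,OE}, and two surveys are aligned on a pooled estimate in~\cite{RN}. In these works the targets do not react to the raking. Linearized, our model is a consensus algorithm with matrix weights. Convergence under switching is known for undirected graphs and small steps~\cite{TTA}, whereas a ratio step is one-sided and of full size.\medskip

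\noindent\textbf{Mutual learning.} As in~\cite{Al}, we allow several sources, each transmitting only an estimated margin. We drop the requirement that the sources be unraked. All the samples are unbiased, and every transmitted figure is the current estimate of its sender. Which networks of sources are then safe, and how much can the order of the steps change the result? These questions do not seem to have been considered. Theorems~\ref{stable} and~\ref{unstable} classify the networks. Theorem~\ref{steer} shows that with three samples the order can produce any margins. It is an analogue for raking of McKelvey's agenda theorem for majority voting~\cite{Mc}, which suggested its statement.\medskip

\noindent\textbf{Organization.} Section~\ref{notation} sets up the model, Section~\ref{results} states the theorems and Section~\ref{appli} gives an explicit example and a remedy. Section~\ref{proofs} contains the proofs. The growth rate in the example is computed in Appendix~\ref{app}.

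\section{Results of the paper}

\subsection{Main notation}\label{notation}

\textbf{Framework.} Let $P$ be a probability measure and let $\cA_1,\dots,\cA_K$ be finite measurable partitions, each made of at least two sets, all of positive probability. The \emph{cells} are the sets of positive probability in their common refinement. A \emph{table} is a positive probability vector on the cells. The table of $P$ is also written $P$.\medskip

\noindent\textbf{Class of functions.} Let $\cF$ be a uniformly bounded, pointwise measurable $P$-Donsker class, with supremum norm $\|\cdot\|_\cF$. We enlarge it so that it contains $\one_E$ and $f\one_E$ for all $f\in\cF$ and all unions of cells $E$.\medskip

\noindent\textbf{Auxiliary information.} A \emph{network} is a finite directed graph without loops. An arc $s\to t$ means that $s$ may learn from $t$, and we then call $t$ a \emph{source} of $s$. A node $s$ is of one of two types.
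\begin{itemize}
\item A \emph{sample} holds the empirical measure $\PP_s^{(0)}$ of $\lceil n/\rho_s\rceil$ i.i.d.\ observations with law $P$, where $\rho_s>0$ is fixed. The samples are independent.
\item A \emph{census} holds $\PP_s^{(0)}=P$ and has no source. We put $\rho_s=0$.
\end{itemize}
We work on the event that every sample meets every cell, whose probability tends to one.\medskip

\noindent\textbf{Empirical measures and processes.} A \emph{schedule} $\sigma$ specifies, for each step $N\ge1$, an arc $s\to t$ and a partition $\cA_k$. At that step only node $s$ changes:
\[
\PP_s^{(N)}(f)=\sum_{A\in\cA_k}\frac{\PP_t^{(N-1)}(A)}{\PP_s^{(N-1)}(A)}\,\PP_s^{(N-1)}(f\one_A).
\]
Put $\alpha_s^{(N)}=\sqrt n\,(\PP_s^{(N)}-P)$. The recursion of~\cite{Al} is the case where a single node has sources.\medskip

\noindent\textbf{Gaussian processes.} Let $\GG_s^{(0)}=\sqrt{\rho_s}\,\GG_s$, where the $\GG_s$ are independent $P$-Brownian bridges. The same step changes only $\GG_s^{(N-1)}$, into
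\[
\GG_s^{(N)}(f)=\GG_s^{(N-1)}(f)+\sum_{A\in\cA_k}\mathbb E[f|A]\big(\GG_t^{(N-1)}(A)-\GG_s^{(N-1)}(A)\big).
\]
For any coupling of the samples and the bridges, write
\[
\Lambda_n=\max_s\|\alpha_s^{(0)}\|_\cF,\qquad \Lambda_n'=\max_s\|\alpha_s^{(0)}-\GG_s^{(0)}\|_\cF .
\]
Since $\cF$ is Donsker, $\Lambda_n=O_\PP(1)$ and there are couplings with $\Lambda_n'=o_\PP(1)$. Rates for $\Lambda_n'$ under entropy conditions are given in~\cite{BM}.

\subsection{Main results}\label{results}

The first hypothesis concerns the network only. It says that feedback is confined to closed pairs.

\begin{hyp}[CP]
Every directed cycle has length two, and its two nodes have no other source.
\end{hyp}

\begin{thm}\label{stable}
Under (CP) there exist $c,C>0$ such that, whenever $\Lambda_n\le c\sqrt n$,
\[
\sup_{\sigma,N,s}\|\alpha_s^{(N)}\|_\cF\le C\Lambda_n,\qquad
\sup_{\sigma,N,s}\|\alpha_s^{(N)}-\GG_s^{(N)}\|_\cF\le C\Big(\Lambda_n'+\frac{\Lambda_n^2}{\sqrt n}\Big).
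\]
\end{thm}

These bounds are pathwise, so they cover schedules of any length chosen after seeing the data. The converse needs some dependence between the partitions.

\begin{hyp}[NC]
For two of the partitions, the conditional expectations under $P$ do not commute.
\end{hyp}

For two variables whose two-way table has no zero entry, this just means that they are not independent.

\begin{thm}\label{unstable}
Assume that (NC) holds and (CP) fails. There exist $\varepsilon,C>0$ and a periodic schedule, depending neither on $n$ nor on the data, such that
\[
\lim_{n\to\infty}\PP\Big(\max_{N\le C\log n}\ \max_{s,k}\ \max_{A\in\cA_k}|\PP_s^{(N)}(A)-P(A)|\ge\varepsilon\Big)=1 .
\]
Along the multiples $N$ of the period, $\max_{s,k,A\in\cA_k}\mathrm{Var}\,\GG_s^{(N)}(A)$ grows exponentially.
\end{thm}

Under (NC), the safe networks are therefore exactly those which satisfy (CP), whatever the ratios of the sample sizes. We now let the schedule depend on the data.

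\begin{hyp}[BM]
We have $K\ge2$ and $\cA_K=\{B,B^c\}$. For each $k<K$, the numbers $P(B|A)$, $A\in\cA_k$, are distinct and lie in $(0,1)$.
\end{hyp}

This holds for almost every $K$-way table in which one variable is binary.

\begin{thm}\label{steer}
Assume (BM), and let the network be strongly connected with at least three nodes. There exists $C>0$ such that, for every $\varepsilon>0$, the following holds with probability tending to one. For every table $T$ there is a schedule of length $N\le C\log n$ such that
\[
|\PP_s^{(N)}(A)-T(A)|\le\varepsilon\qquad\text{for all nodes $s$, all $k$ and all }A\in\cA_k .
\]
\end{thm}

By Theorem~\ref{stable}, three nodes cannot be replaced by two. We do not know whether the binary margin can be dispensed with. The next proposition shows that the order $\log n$ is optimal and that the dependence assumptions cannot be dropped.

\begin{pro}\label{sharp}
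Let $N_n=o(\sqrt n)$. In any network, uniformly over schedules and nodes:
\begin{itemize}
\item[(a)] for some $c>0$, $\max_{N\le c\log n}\|\PP_s^{(N)}-P\|_\cF=o_\PP(1)$;
\item[(b)] if (NC) fails, then $\max_{N\le N_n}\|\alpha_s^{(N)}\|_\cF=O_\PP(1)$;
\item[(c)] if $K=2$, $\cA_2=\{B,B^c\}$ and $P(B|A)=P(B|A')\in(0,1)$ for some $A,A'\in\cA_1$, then $\PP_s^{(N)}(A)/\PP_s^{(N)}(A')=P(A)/P(A')+o_\PP(1)$ uniformly in $N\le N_n$.
\end{itemize}
\end{pro}

\subsection{Statistical applications}\label{appli}

\textbf{Agreement between surveys.} Theorem~\ref{steer} is a worst-case statement. It shows that checking the samples and each ratio step is not enough to validate the outcome. Three independent unbiased surveys of a proportion equal to $0.5$ can all be brought to report $0.9$, without one figure being falsified.\medskip

\noindent\textbf{Exact information in a simple case.} Take $\cA=\{A,A^c\}$ and $\cB=\{B,B^c\}$, and suppose that $\one_A$ and $\one_B$ have correlation $r\in(0,1)$. Consider two samples $u,v$ and a census $o$. Perform the four steps
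\begin{equation}\label{four}
(u\to o,\cA),\quad (u\to v,\cB),\quad (u\to v,\cA),\quad (v\to u,\cB),
\end{equation}
then the same steps with $\cA$ and $\cB$ exchanged, and repeat.

\begin{pro}\label{eight}
For this schedule, $\mathrm{Var}\,\GG_v^{(8i)}(A)\sim c\lambda^{4i}$ as $i\to\infty$, where $c>0$ and $\lambda$ is the only root in $(1,\infty)$ of
\[
p(\lambda)=(\lambda^2-1)(\lambda+r^3)-r(1-r^2)\lambda(\lambda+r).
\]
\end{pro}

For $r=1/2$ we have $\lambda^2\simeq1.60$, so the standard error eventually grows more than a hundredfold every eighty steps. If the steps that use the true margins are deleted, $u$ and $v$ form a closed pair and Theorem~\ref{stable} applies. The instability is thus caused by adding exact information.\medskip

\noindent\textbf{Random choice of the sources.} Consider a strongly connected network and a probability $(q_{st})$ that charges all its arcs. Let $\pi$ be the positive probability vector such that $\pi_s\sum_tq_{st}=\sum_t\pi_tq_{ts}$. At each step the partition is chosen first, as any function of the data and of the past. The arc is then drawn independently from $q$. Write $Q_s^{(N)}$ for the table of $\PP_s^{(N)}$ and $\KL$ for the relative entropy.

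\begin{pro}\label{random}
Given the samples, $Y_N=\sum_s\pi_s\KL(P\|Q_s^{(N)})$ is a martingale. Hence $\PP(\sup_NY_N>xY_0)\le1/x$ for $x>0$, and $\sup_{N,s}\|\alpha_s^{(N)}\|_\cF=O_\PP(1)$.
\end{pro}

\section{Proof}\label{proofs}

The constants $c,C>0$ may change from line to line and never depend on $n$ or $N$. A ratio step preserves the conditional law inside each cell, so we follow the tables.

Let $H$ be the finite-dimensional space of $P$-centered functions that are constant on cells, with the norm of $L^2(P)$. Let $\Pi_k$ be the conditional expectation given $\cA_k$, and put $\Pi_k^\perp=I-\Pi_k$ and $V_k=\Pi_kH$. For $J\subset\{1,\dots,K\}$, let $\Pi_J$ be the orthogonal projection on $V_J=\sum_{k\in J}V_k$. The \emph{tilt} of a table $Q$ by $g$ is $Q^g=\exp(g)Q/Q(\exp g)$. A ratio step on $\cA_k$ is a tilt by an element of $V_k$.

Write $e(Q)=Q/P-1\in H$ and $e_s=e(Q_s)$. The step $(s\to t,\cA_k)$ replaces $e_s$ by
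\begin{equation}\label{step}
e_s'=e_s+\frac{1+e_s}{1+\Pi_ke_s}\,\Pi_k(e_t-e_s).
\end{equation}
Its linearization at zero is
\begin{equation}\label{lin}
z_s'=\Pi_k^\perp z_s+\Pi_kz_t .
\end{equation}
The functions $\zeta_s^{(N)}$, equal to $\GG_s^{(N)}(E)/P(E)$ on each cell $E$, follow~\eqref{lin}. Moreover $\zeta_s^{(0)}$ is $\sqrt{\rho_s}$ times a standard Gaussian vector of $H$.

\subsection{Proof of Theorem~\ref{stable}}

Step 1 is a nonlinear counterpart of Meshulam's theorem on the boundedness of projections onto finitely many affine subspaces~\cite{Me}. The linear bound~\eqref{length} is also known~\cite{GT}, and we recover it in passing. No constant depends on the schedule.\medskip

\noindent\textbf{Step 1: one learner.} Let $Q_N$ be obtained from $Q_{N-1}$ by a ratio step on $\cA_{k_N}$ towards a table $T_N$. We claim that, for small $\delta$,
\begin{equation}\label{conf}
\|e(Q_0)\|\le\delta,\quad \sup_N\|e(T_N)\|\le\delta\quad\Longrightarrow\quad\sup_N\|e(Q_N)\|\le C\delta .
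\end{equation}
Define
\[
G_J(Q)=\sup_{g\in V_J}\big(-\log Q(\exp g)\big),\qquad D_J(Q)=\KL(P\|Q)-G_J(Q).
\]
Then $G_J\ge0=G_\emptyset$ and $D_J(Q)=\inf_{g\in V_J}\KL(P\|Q^g)$. So $D_J$ is unchanged by a step on $\cA_k$ when $k\in J$.

Choose $\varepsilon_0$ such that $\|e\|\le\varepsilon_0$ implies $|e|<1/2$ and $|\Pi_Je|<1/2$ for all $J$. For such an $e=e(Q)$,
\begin{equation}\label{GJ}
\tfrac18\|\Pi_Je\|^2\le G_J(Q)\le2\|\Pi_Je\|^2 .
\end{equation}
For the lower bound, take $g=-\Pi_Je/4$ and use $\log Q(\exp g)\le Q(g)+Q(g^2)$. For the upper bound, the table $R=(1+e-\Pi_Je)P$ satisfies $R(g)=0$ for $g\in V_J$. Jensen's inequality gives $G_J(Q)\le\KL(R\|Q)\le P\big((\Pi_Je)^2/(1+e)\big)$.

The nonnegative quadratic forms $\|\Pi_{J\cup\{k\}}e\|^2$ and $\|\Pi_Je\|^2+\|\Pi_ke\|^2$ have the same kernel, so they are comparable. By~\eqref{GJ} there is a constant $\kappa$ such that
\begin{equation}\label{kappa}
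G_{J\cup\{k\}}(Q)\le\kappa\big(G_J(Q)+\|\Pi_ke(Q)\|^2\big)\qquad\text{if }\|e(Q)\|\le\varepsilon_0 .
\end{equation}
Put $c_0=0$, $c_{j+1}=c_j+\kappa(c_j+1)$ and
\[
\Phi(Q)=\max_J\big(D_J(Q)+c_{|J|}\delta^2\big),
\]
so that $\KL(P\|Q)\le\Phi(Q)\le\KL(P\|Q)+c_K\delta^2$.

Suppose that $\|e(Q_N)\|\le\varepsilon_0$. Let $k=k_N$, and let $J$ attain the maximum for $Q_N$. Comparison with the empty set gives $G_J(Q_N)\le c_{|J|}\delta^2$. Also $\|\Pi_ke(Q_N)\|=\|\Pi_ke(T_N)\|\le\delta$. If $k\notin J$, then~\eqref{kappa} yields $G_{J\cup\{k\}}(Q_N)\le(c_{|J|+1}-c_{|J|})\delta^2$, so $J\cup\{k\}$ attains the maximum too. We may therefore take $k\in J$. Then $D_J(Q_N)=D_J(Q_{N-1})$, whence $\Phi(Q_N)\le\Phi(Q_{N-1})$.

If $\Phi(Q_N)\le\Phi(Q_0)\le C\delta^2$, Pinsker's inequality gives $\|e(Q_N)\|\le C\delta$. For small $\delta$, \eqref{step} then gives $\|e(Q_{N+1})\|\le\varepsilon_0$. Claim~\eqref{conf} follows by induction.\medskip

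\noindent\textbf{Step 2: linear consequences.} Divide~\eqref{conf} by $\delta$ and let $\delta\to0$ with $N$ fixed. Any sequence $z_N=\Pi_{k_N}^\perp z_{N-1}+\Pi_{k_N}y_N$ in $H$ thus satisfies
\begin{equation}\label{mesh}
\sup_N\|z_N\|\le C\max\big(\|z_0\|,\sup_N\|y_N\|\big).
\end{equation}
Running the steps in reverse order from $0$, we see that $\sum_{i\le N}\Pi^\perp_{k_1}\cdots\Pi^\perp_{k_{i-1}}\Pi_{k_i}y_i$ has norm at most $C$ when all $\|y_i\|\le1$. By duality,
\begin{equation}\label{length}
\Psi(d):=\sup_{k_1,k_2,\dots}\ \sum_{i\ge1}\|\Pi_{k_i}\Pi^\perp_{k_{i-1}}\cdots\Pi^\perp_{k_1}d\|\le C\|d\| .
\end{equation}
The function $\Psi$ is a seminorm, and $\Psi(\Pi_k^\perp d)\le\Psi(d)-\|\Pi_kd\|$.\medskip

\noindent\textbf{Step 3: the network.} Let $\delta=\max_s\|e_s^{(0)}\|$ be small, and let $z^{(N)}$ follow~\eqref{lin} from $z^{(0)}=e^{(0)}$. We prove that
\begin{equation}\label{both}
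\|e_s^{(N)}\|\le C\delta,\qquad\|e_s^{(N)}-z_s^{(N)}\|\le C\delta^2 .
\end{equation}

Consider first a closed pair $\{s,t\}$, and put $d=e_s-e_t$. Suppose that $\|e_s\|,\|e_t\|\le\varepsilon$. By~\eqref{step}, a step of either node on $\cA_k$ differs from its linearization by at most $C\varepsilon\|\Pi_kd\|$, and the linearized step replaces $d$ by $\Pi_k^\perp d$. For a small fixed $\varepsilon$, the learner therefore moves by at most $2\|\Pi_kd\|$, while $\Psi(d)$ decreases by at least $\|\Pi_kd\|/2$. The total displacement is at most $4\Psi(d^{(0)})\le C\delta$. So the level $\varepsilon$ is never reached and the first bound holds.

We can now take $\varepsilon=C\delta$, and the linearization errors have total norm at most $C\delta^2$. By~\eqref{length}, all products of linearized steps of the pair have uniformly bounded norm. Summing the propagated errors gives the second bound.

By (CP), the remaining nodes can be ordered so that the sources of each one come earlier or belong to closed pairs. Let $s$ be a node whose sources satisfy~\eqref{both}. The first bound for $s$ is~\eqref{conf}. Let $\theta=\log(1+e_s)-P(\log(1+e_s))$, so that $\theta=e_s+O(\delta^2)$ at all times. A step $(s\to t,\cA_k)$ gives
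\[
\Pi_k^\perp\theta'=\Pi_k^\perp\theta,\qquad \Pi_k\theta'=\Pi_ke_t+O(\delta^2)=\Pi_kz_t+O(\delta^2).
\]
Thus~\eqref{mesh} applies to $\theta-z_s$, with initial value and inputs of order $\delta^2$. This proves~\eqref{both}. By homogeneity, it also shows that all products of linearized steps of the network have uniformly bounded norm.\medskip

\noindent\textbf{Step 4: the class $\cF$.} We have $\delta\le C\Lambda_n/\sqrt n$. Let $\hat f_s$ and $\bar f$ be the cell averages of $f$ under $\PP_s^{(0)}$ and $P$. They are uniformly bounded and $\|\hat f_s-\bar f\|\le C\Lambda_n/\sqrt n$. Moreover
\begin{align*}
\alpha_s^{(N)}(f)&=\alpha_s^{(0)}(f)+\sqrt n\,\langle e_s^{(N)}-e_s^{(0)},\hat f_s\rangle,\\
\GG_s^{(N)}(f)&=\GG_s^{(0)}(f)+\langle\zeta_s^{(N)}-\zeta_s^{(0)},\bar f\rangle .
\end{align*}
The end of Step 3 gives $\|\sqrt n\,z_s^{(N)}-\zeta_s^{(N)}\|\le C\Lambda_n'$. Together with~\eqref{both}, this proves both inequalities.\qed

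\subsection{Proof of Theorem~\ref{unstable}}\label{pfunstable}

\textbf{Step 1: two moves.} Since (CP) fails, the network contains a subnetwork $\Gamma$ of one of two kinds.
\begin{itemize}
\item A directed cycle of length $\ell\ge3$. The predecessor of a node is the node that learns from it. We fix a node $v$ and call $o$ its predecessor.
\item A \emph{tailed pair}: three nodes with arcs $u\to o$, $u\to v$ and $v\to u$. We put $\ell=3$. Here $o$ may be a census.
\end{itemize}
For the moment, allow a node to \emph{copy} the table of one of its sources. Write $[x,y]$ for a state of $\Gamma$ in which one marked node holds $y$ and all the others hold $x$. In a tailed pair the marked node is $v$.

From any state, copies produce $[Q_o,Q_v]$ with the mark at $v$. In the cycle, the $\ell-2$ nodes preceding $o$ copy in turn. In the tailed pair, $u$ copies $o$. We call this a \emph{reset}.

For a word $w$ in the partitions, let $w(x\to y)$ be the table obtained from $x$ by the corresponding ratio steps towards $y$. Two moves are available:
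\[
\text{(M1)}\quad[x,y]\mapsto[x,w(x\to y)],\qquad\text{(M2)}\quad[x,y]\mapsto[x,w(y\to x)].
\]
For (M2), the marked node rakes towards its source. For (M1) in the tailed pair, $u$ rakes towards $v$, then $v$ copies $u$, then $u$ copies $o$. For (M1) in the cycle, the predecessor of the marked node rakes towards it. The marked node then copies its own source, which still holds $x$ because $\ell\ge3$, and the mark passes to the predecessor.

Let $w=(\cA_{k_1},\dots,\cA_{k_m})$ and $\Pi_w^\perp=\Pi_{k_m}^\perp\cdots\Pi_{k_1}^\perp$. In the linearized dynamics, (M1) applies $I-\Pi_w^\perp$ to the difference $y-x$, and (M2) applies $\Pi_w^\perp$.\medskip

\noindent\textbf{Step 2: an expanding operator.} Let $\cA,\cB$ be the partitions given by (NC), and $V=V_\cA+V_\cB$. Two orthogonal projections commute when all their canonical correlations are $0$ or $1$. Hence there are unit vectors $a\in V_\cA$, $b\in V_\cB$ and $r\in(0,1)$ with $\Pi_\cA b=ra$ and $\Pi_\cB a=rb$.

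Move (M1) with the word $(\cB,\cA)$ acts as $M_1=I-\Pi_\cA^\perp\Pi_\cB^\perp$. With the word $(\cA,\cB)$ it acts as $M_1^*$. We have $M_1b=b$ and $M_1a=(1-r^2)a+rb$, and symmetrically for $M_1^*$. So $M=M_1^*M_1$ satisfies
\[
Ma=a+r(1-r^2)b,\qquad Mb=ra+(1-r^2)b .
\]
In both expressions the coefficients are positive, with sum at least $1+r-r^2$. Therefore
\begin{equation}\label{grow}
\langle M^jb,b\rangle\ge r(1+r-r^2)^j,
\end{equation}
and the largest eigenvalue $\mu$ of the positive semidefinite operator $M$ exceeds $1$. Any eigenvector $d$ for $\mu$ lies in $V$ and has $\Pi_\cB d\ne0$. Indeed $\Pi_\cB d=0$ would give $M_1d=\Pi_\cA d$, hence $\mu\|d\|^2=\|M_1d\|^2\le\|d\|^2$.\medskip

\noindent\textbf{Step 3: the schedule.} One period consists of a reset followed by $\ell$ repetitions of the two moves of Step 2, after which the mark is back at $v$. We replace every copy by $j$ repetitions of the steps $\cA,\cB$, which gives an actual schedule. Let $F$ be the resulting smooth map of $e=(e_s)$, where $s$ runs over the samples of $\Gamma$, and let $L=DF(0)$. If $o$ is a census, read $e_o=z_o=0$ below.

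The map $L$ is the identity when all coordinates are in $V^\perp$, and it preserves the space where all coordinates are in $V$. Since $\Pi_\cB^\perp\Pi_\cA^\perp$ has norm less than one on $V$, the restriction of $L$ to the latter space converges as $j\to\infty$ to
\[
z\mapsto[z_o,\ z_o+M^\ell(z_v-z_o)].
\]
The dominant eigenvalue of this limit is $\mu^\ell>1$, with spectral subspace $\{[0,d]:Md=\mu d\}$. By Step 2, $z\mapsto\Pi_\cB(z_v-z_o)$ is injective on that subspace.

Fix a large $j$. By continuity of spectral projections, $L$ has an invariant splitting $W^+\oplus W^-$ such that $W^+\neq\{0\}$ and the same map is injective on $W^+$. For some $1<\lambda_-<\lambda_+$ and suitable norms,
\[
|Lz^+|\ge\lambda_+|z^+|,\qquad|Lz^-|\le\lambda_-|z^-| .
\]
Put $|z|=\max(|z^+|,|z^-|)$ and $\mathcal C=\{z:|z^-|<|z^+|\}$. After multiplying the norm of $W^-$ by a large constant, we have
\begin{equation}\label{see}
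\|\Pi_\cB(z_v-z_o)\|\ge c|z|\qquad\text{for }z\in\mathcal C .
\end{equation}

\noindent\textbf{Step 4: escape.} Fix $\lambda\in(\lambda_-,\lambda_+)$. Since $F(e)=Le+O(|e|^2)$, every small $\varepsilon_1\in(0,1)$ has the following property:
\[
e\in\mathcal C,\ |e|\le\varepsilon_1\quad\Longrightarrow\quad F(e)\in\mathcal C,\quad\lambda|e|\le|F(e)|\le C|e| .
\]
The vector $\sqrt n\,e^{(0)}$ converges in law to $\zeta=\zeta^{(0)}$, which has a density. Almost surely $\zeta^+\ne0$, so $L^i\zeta$ belongs to the open set $\mathcal O=\mathcal C\cap\{|z|>1\}$ for all large $i$.

Given $\eta>0$, fix $i$ with $\PP(L^i\zeta\in\mathcal O)>1-\eta$. By the delta method, $\sqrt n\,F^i(e^{(0)})\in\mathcal O$ with probability at least $1-\eta$ for large $n$. On this event the orbit leaves the ball of radius $\varepsilon_1$ within $1+\log n/(2\log\lambda)$ further periods. Since $i\le\log n$ for large $n$ and $\eta$ is arbitrary, with probability tending to one there is a time $N\le C\log n$ at which
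\begin{equation}\label{exit}
|e^{(N)}|\le C\varepsilon_1,\qquad\|\Pi_\cB(e_v^{(N)}-e_o^{(N)})\|\ge c\varepsilon_1 .
\end{equation}
One of the nodes $v,o$ then errs by a fixed amount on a set of $\cB$.

Finally, the event $\{\zeta\in\mathcal O\}$ has positive probability. On it, $L^i\zeta\in\mathcal C$ and $|L^i\zeta|\ge\lambda_+^i$ for all $i$. The growth of the variance follows from~\eqref{see}.\qed

\subsection{Proof of Theorem~\ref{steer}}

If the network has a directed cycle of length at least three, we take it as $\Gamma$. Otherwise every arc lies on a cycle of length two, and we take for $\Gamma$ a path $o\leftrightarrow u\leftrightarrow v$. In both cases copies provide a third move,
\[
\text{(M3)}\quad[x,y]\mapsto[y,x].
\]
In the cycle, the $\ell-2$ nodes preceding the marked one copy in turn. In the path, $u$ copies the marked end and the two ends exchange their roles.

Let $\cB=\cA_K$ and $\cL=\{P^g:g\in V_1+\dots+V_K\}$. We use the following classical fact \cite[Theorems 3.1 and 3.2]{Cs}. For every table $T$, exactly one table of $\cL$ has the margins of $T$, and cyclic raking towards $T$ converges to it from any table of $\cL$. Between tables of $\cL$, a copy is therefore a limit of ratio steps.

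Call a state of the network \emph{accessible} from another if it is a limit of states reached from the latter by finite schedules. This relation is transitive because ratio steps are continuous. Steps 1 to 3 prove the following claim.

\begin{quote}\itshape
Suppose that all the nodes hold tables of $\cL$, that $Q_o=P^g$ with $g\in V_1+V_K$, and that $Q_v(B)\ne Q_o(B)$. Then $(R,\dots,R)$ is accessible for every $R\in\cL$.
\end{quote}

The idea is to keep a small disagreement on $B$ alive and to use it to move. For $R\in\cL$ put
\[
b_R=\frac{\one_B-R(B)}{\sqrt{R(B)R(B^c)}},\qquad S(R,\tau)=[R,(1+\tau b_R)R].
\]
Let $\cD$ be the set of $R\in\cL$ such that $S(R,\tau)$ is accessible for some $\tau\ne0$, the nodes outside $\Gamma$ being left untouched. Let $\overline{\cD}$ be its closure in $\cL$. A reset followed by (M1) on $\cB$ shows that $Q_o\in\cD$.

For $k<K$, let $\cL_k$ be the set of $R\in\cL$ for which the numbers $R(B|A)$, $A\in\cA_k$, are distinct. It is open in $\cL$ and contains $P$. It is stable under tilts by $V_k+V_K$, because these multiply all the odds $\omega_A=R(B|A)/R(B^c|A)$ by a common factor. In Steps 1 and 2 we fix $k$ and write $\cA=\cA_k$.\medskip

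\noindent\textbf{Step 1: tuning the disagreement.} Let $R\in\cL_k$, and take conditional expectations and norms under $R$. Since $R(B|\cA)$ is not constant and lies in $(0,1)$, we have $\Pi_\cA b_R=ra$ for a unit vector $a$ and some $r=r(R)\in(0,1)$. Since $\cB$ has two sets, $\Pi_\cB a=rb_R$. The computations of Section~\ref{pfunstable}, Step 2, thus apply at $R$. Note also that (M1) on a single partition $\cA$ maps $[R,(1+d)R]$ exactly to $[R,(1+\Pi_\cA d)R]$, and likewise for $\cB$.

Each of the following operations, completed by (M1) on $\cB$, turns $S(R,\tau)$ into some $S(R,\tau')$.
\begin{itemize}
\item[(i)] Move (M1) on $\cA$ gives $\tau'=r^2\tau$.
\item[(ii)] Move (M1) on $\cA$, then (M2) with the word $(\cB,\cA)$, gives $\tau'=-r^2(1-r^2)\tau+O(\tau^2)$.
\item[(iii)] The $2j$ moves whose linearization is $M^j$ give $\tau'=\langle M^jb_R,b_R\rangle\tau+O(\tau^2)$.
\end{itemize}
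Let $\mathcal K\subset\cL_k$ be compact. On $\mathcal K$, $r$ stays away from $0$ and $1$ and the remainders are uniform. By~\eqref{grow} we can fix $j$ and $c>0$ such that, for small $\tau$, operation (iii) multiplies $\tau$ by a factor in $[2,1/c]$.

Now shrink $\tau$ by (i), change its sign by (ii) if needed, and enlarge it by (iii). This shows that for all $R\in\cD\cap\mathcal K$, all $\delta\le\delta_0(\mathcal K)$ and either sign, $S(R,\tau)$ is accessible for some $\tau$ of that sign with
\begin{equation}\label{size}
c\delta\le|\tau|\le\delta .
\end{equation}

\noindent\textbf{Step 2: moving.} Suppose that $S(R,\tau)$ is accessible, with $R\in\cL_k$ and $\tau\ne0$. Move (M3) shows that $(1+\tau b_R)R\in\cD$. The sequence (M1) on $\cA$, (M3), (M1) on $\cB$ shows that $(1+\tau\Pi_\cA b_R)R\in\cD$. Indeed this table gives $b_R$ the mean $\tau r^2\ne0$, so it disagrees with $R$ on $B$.

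Put $\eta=\tau/\sqrt{R(B)R(B^c)}$. These two tables are the tilts of $R$ by $\eta h+O(\tau^2)$, with $h=\one_B$ and $h=R(B|\cA)$ respectively. The second tilt is $\cA$-measurable, so it leaves $R(B|\cA)$ unchanged.

Let $R\in\cD\cap\cL_k$ and $\xi\in\mathbb R$, and let $h$ be either function. Take for $\mathcal K$ a compact neighbourhood in $\cL_k$ of $\{R^{\xi'h}:|\xi'|\le|\xi|\}$. Repeat the corresponding tilt, each time with $\tau$ of the sign of $\xi$ and satisfying~\eqref{size}, until the sum of the $|\eta|$ reaches $|\xi|$. This takes $O(1/\delta)$ tilts, whose remainders add up to $O(\delta)$. For small $\delta$ we stay in $\mathcal K$ and end at a tilt of $R$ by $\xi h+O(\delta)$. Hence $R^{\xi h}\in\overline{\cD}$. As $R^{\xi h}$ is continuous in $R$ and $\cL_k$ is open,
\begin{equation}\label{flow}
R\in\overline{\cD}\cap\cL_k\quad\Longrightarrow\quad R^{\xi\one_B},\ R^{\xi R(B|\cA_k)}\in\overline{\cD}\cap\cL_k\quad\text{for all }\xi\in\mathbb R.
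\end{equation}

\noindent\textbf{Step 3: reaching every table of $\cL$.} Let $R\in\overline{\cD}\cap\cL_k$ have odds $(\omega_A)$. For $x>0$ put
\[
h_x=\sum_{A\in\cA_k}\frac{x\omega_A}{1+x\omega_A}\one_A .
\]
Apply~\eqref{flow} three times, tilting by $(\log x)\one_B$, by $\xi h_x$ and by $-(\log x)\one_B$. We obtain $R^{\xi h_x}\in\overline{\cD}\cap\cL_k$. This table has the same odds as $R$, so the operation can be repeated with other values of $x$ and $\xi$.

The rational functions $x\mapsto x\omega_A/(1+x\omega_A)$ have distinct poles, hence are linearly independent. The functions $h_x$ therefore span all $\cA_k$-measurable functions. It follows that
\[
R\in\overline{\cD}\cap\cL_k,\quad g\in V_k+V_K\quad\Longrightarrow\quad R^g\in\overline{\cD}.
\]
With $k=1$ and $R=Q_o$, this gives $P\in\overline{\cD}$.

Now let $g_k\in V_k+V_K$ for $k<K$. The conditions $P^{g_1+\dots+g_{k-1}}\in\cL_k$, $k<K$, say that finitely many analytic functions of $(g_1,\dots,g_{K-1})$ do not vanish. They hold at zero by (BM), hence on a dense set. On that set, induction on $k$ gives $P^{g_1+\dots+g_{K-1}}\in\overline{\cD}$. Thus $\overline{\cD}=\cL$. From $S(R,\tau)$, copies spread $R$ to the whole network by strong connectivity. The claim follows.\medskip

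\noindent\textbf{Step 4: the actual samples.} By (BM), the pair $\cA_1,\cB$ satisfies (NC). Run the schedule of Section~\ref{pfunstable} on this pair until~\eqref{exit} holds. With probability tending to one this takes at most $C\log n$ steps.

With the constants of~\eqref{exit}, let $\mathcal Z$ be the set of states in which the nodes outside $\Gamma$ hold $P$, those of $\Gamma$ hold tilts of $P$ by $V_1+V_K$, and
\[
|e|\le2C\varepsilon_1,\qquad\|\Pi_\cB(e_v-e_o)\|\ge c\varepsilon_1/2 .
\]
If $\varepsilon_1$ is small, $\mathcal Z$ is a compact set of states with positive entries.

At the stopping time $Q_s=(Q_s^{(0)})^{g_s}$, with $g_s\in V_1+V_K$, and $g_s=0$ outside $\Gamma$. Since $Q_s^{(0)}/P\to1$ in probability, also $Q_s/P^{g_s}\to1$, uniformly in $g_s$. The stopped state is thus at distance $o_\PP(1)$ from $\mathcal Z$.

Fix $T$ and $\varepsilon$. By the claim, each state of $\mathcal Z$ has a finite schedule that brings all margins strictly within $\varepsilon/2$ of those of $T$. By continuity the same schedule works on a neighbourhood of that state among all states, whether or not their tables lie in $\cL$. Finitely many such neighbourhoods cover $\mathcal Z$, and their union contains the stopped state with probability tending to one. The number of additional steps is bounded, hence less than $\log n$ for large $n$. Applying this to a finite $\varepsilon/2$-net of tables for total variation completes the proof.\qed

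\subsection{Proof of Proposition~\ref{sharp}}

Put $\delta_N=\max_s\|e_s^{(N)}\|$. Then $\delta_0=O_\PP(n^{-1/2})$ and $\|\PP_s^{(N)}-\PP_s^{(0)}\|_\cF\le C(\delta_N+\delta_0)$.

(a) By~\eqref{step}, $\delta_{N+1}\le C\delta_N$ as long as $\delta_N$ is small. For small $c$, this gives $\max_{N\le c\log n}\delta_N=O_\PP(n^{-1/4})$.

(b) If the $\Pi_k$ commute, then on each joint eigenspace a linearized step is either a copy or the identity. Products of linearized steps are therefore uniformly bounded. While the errors are small, it follows that $\delta_N\le C\delta_0+C\sum_{i<N}\delta_i^2$. By induction, $\delta_N\le2C\delta_0$ for $N\le c/\delta_0$.

(c) A step on $\cA_1$ copies the value of $\log(Q(A)/Q(A'))$. The log odds ratio of a node on $\{A,A'\}\times\{B,B^c\}$ is invariant under all steps, and is $O_\PP(n^{-1/2})$. Its absolute value bounds $|\log(Q(B|A)/Q(B|A'))|$ and the same quantity for $B^c$. It therefore bounds the change of $\log(Q(A)/Q(A'))$ in a step on $\cA_2$. The total change is $O_\PP(N_n/\sqrt n)$.\qed

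\subsection{Proof of Proposition~\ref{random}}

The argument adapts the conserved mean of the voter model~\cite{HL}. Let $\cA_k$ be the chosen partition, and put $\phi_s=\sum_{A\in\cA_k}P(A)\log Q_s(A)$. If the arc $s\to t$ is drawn, $\KL(P\|Q_s)$ changes by exactly $\phi_s-\phi_t$. The conditional mean of $Y_{N+1}-Y_N$ is thus
\[
\sum_{s,t}\pi_sq_{st}(\phi_s-\phi_t)=0,
\]
by the definition of $\pi$. The maximal inequality for nonnegative martingales gives the tail bound. Finally $Y_0=O_\PP(1/n)$, and Pinsker's inequality gives $\|\PP_s^{(N)}-\PP_s^{(0)}\|_\cF\le C(\sqrt{Y_N}+\sqrt{Y_0})$.\qed

\appendix
\section{Calculation of the growth rate}\label{app}

We prove Proposition~\ref{eight}. Describe a node by the values of its Gaussian process at $A$ and $B$, divided by the standard deviations of $\one_A$ and $\one_B$. A step sets one coordinate to its target and adds $r$ times that increment to the other.

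Every block~\eqref{four} after the first starts with $u$ and $v$ in agreement on the first coordinate. Write their states as $(x,y-w)$ and $(x,y)$. With $h=r(1-r^2)x-r^2w$, the first three steps take $u$ successively to
\[
(0,\ y-w-rx),\qquad(rw+r^2x,\ y),\qquad(x,\ y+h).
\]
The fourth takes $v$ to $(x+rh,\,y+h)$. After exchanging the two coordinates, one block is the linear map
\[
(x,y,w)\mapsto(y+h,\ x+rh,\ rh).
\]
Its characteristic polynomial is $p$. Since
\[
p(-1)<0,\qquad p(-r)=r(1-r^2)^2>0,\qquad p(0)=-r^3<0,\qquad p(1)<0,
\]
two roots lie in $(-1,0)$ and the third is $\lambda>1$.

In particular this map is invertible. The first block therefore sends the initial Gaussian vector of $\mathbb R^4$ to a Gaussian vector with a density on $\mathbb R^3$. An eigenvector for $\lambda$ has $x\ne0$, since $x=0$ forces $w=0$ and then $y=0$. After $2i$ blocks, $x$ is the standardized value of $\GG_v^{(8i)}(A)$, whose variance is thus equivalent to $c\lambda^{4i}$.\qed

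For $r=1/2$ we have $p(\lambda)=\lambda^3-\lambda^2/4-19\lambda/16-1/8$ and $\lambda\simeq1.266$.

\end{document}
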